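# Controllability of Networked Sampled-data Systems with Independent Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Networked sampled-data systems are studied whose control and transmission channels run on clocks with rationally independent frequencies. Controllability means that every state can be steered to the origin, whatever the clock phases. Under an accessibility hypothesis on the channels, such a system is controllable if and only if it is controllable with every transmission channel replaced by a free input. For heterogeneous nodes that sample their incoming signals on their own clocks, this gives one rank test per node, valid for all edge weights. The test assumes that the output matrices have full row rank, that every node is reachable from a driver, and that the control excites the whole output of each driver. For scalar transmission channels, independent non-pathological clocks give controllability whenever some sampling schedule makes all node states reachable. Conversely, every rational relation among the frequencies makes the general criterion fail for some system.

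## I. Introduction

Whether a network can be steered from a few nodes depends on both its graph and its node dynamics. For generic weights, the question was settled by structural controllability [1], which leads to the matching bound on the number of inputs [2]. It was observed in [3] that generic self-dynamics remove the matching obstruction. For multi-dimensional nodes with given weights, it was shown in [4] that topology and node dynamics cannot in general be tested separately.

For a single system, the effect of sampling is described by the Kalman–Ho–Narendra theorem [5], [6]: controllability survives unless the period resonates with two eigenvalues. Inputs with different periods were treated in [7]. Yang, Wang and Wang [8] studied networks in which the transmission channels are sampled too. With one common clock, they obtained eigenvector tests that couple the weights, the node dynamics and the period. They also treated two periods in integer ratio, and left non-pathological sampling conditions for networks, heterogeneous nodes and richer sampling patterns for future work.

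Multilayer networks were subsequently studied in [9]. Heterogeneous networks with node-dependent control periods were studied in [10] through Smith forms and matrix equations. Both papers observed that changing sampling rates can improve controllability, and their general tests concern the coupled network. Sampled multi-agent protocols were considered in [11], and structural controllability with two integer time scales in [12]. The idea that time variation can remove time-invariant obstructions is known from decentralized control [13] and temporal networks [14]. Loops with incommensurate periods were analyzed for stability in [15].

This paper shows that independent clocks decouple the problem. No weight is changed and no link or filter is added. The clocks may be arbitrarily close to a common one, and almost every choice of periods is independent. There are four contributions.

1. When all channels are accessible (Definition 3), a necessary and sufficient condition is obtained in which the interconnection plays no further role (Theorem 1).
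2. With one clock per receiving node, and under rank and connectivity assumptions, the network is controllable exactly when each node is (Theorem 2). This gives a Kalman–Ho–Narendra theorem for networks (Corollary 2). A counterpart is given for identical nodes with one clock per sender (Corollary 3).
3. For scalar transmission channels, no rank assumption is needed. For sufficiently fast sampling, accessibility is also necessary (Corollary 4).
4. No rational relation among the frequencies can be admitted in Theorem 1 (Theorem 3). Nevertheless, a fixed system that passes the test at non-pathological periods is controllable on an open set of periods of full measure (Corollary 5).

Section II formulates the model, and Section III proves the general criterion. Sections IV and V treat special sampling patterns and scalar channels. Section VI discusses dependent clocks, and Section VII concludes.

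## II. Preliminaries and Model Formulation

### A. Notations

All matrices are real. Denote by $\operatorname{im}M$ the column space of $M$, by $|M|$ its entrywise absolute value, by $e_i$ the $i$th unit row vector, and by $\mathbf 1$ the all-ones vector. "Almost every" (a.e.) refers to Lebesgue measure. For $A\in\mathbb R^{n\times n}$, let

$$\langle A|B\rangle=\sum_{k=0}^{n-1}\operatorname{im}A^kB,\qquad \mathcal R(A,B,h)=\sum_{k=0}^{n-1}\operatorname{im}\Big(e^{Akh}\int_0^he^{A\sigma}d\sigma\,B\Big).$$

The space $\mathcal R(A,B,h)$ is invariant under $e^{Ah}$ and $e^{-Ah}$.

### B. Control Sampling of Single Systems

**Definition 1** ([6]). A period $h$ is *non-pathological* about $A$ if no two eigenvalues of $A$ differ by a nonzero integer multiple of $2\pi\mathrm i/h$.

**Lemma 1** ([5], [6]). If $h$ is non-pathological about $A$, then $\mathcal R(A,B,h)=\langle A|B\rangle$.

This is the usual statement for controllable pairs, applied to the restriction of $A$ to $\langle A|B\rangle$.

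### C. General Model of Networked Systems with Several Clocks

Consider the directed, weighted network

$$\dot x_i=A_ix_i+H_i\sum_{j=1}^Nw_{ij}y_j+\delta_iB_iu_i,\qquad y_i=C_ix_i,\tag{1}$$

where $x_i\in\mathbb R^{n_i}$, $y_i\in\mathbb R^m$ and $\delta_i\in\{0,1\}$. Let $W=[w_{ij}]$ and $\Delta=\operatorname{diag}\{\delta_i\}$. Self-loops and negative weights are allowed. Node $i$ is a *driver* if $\delta_i=1$. The network is *input-connected* if every node lies on a directed path starting at a driver.

Its sampled versions are special cases of

$$\dot X=FX+\sum_{c\in\mathcal C}G_cv_c,\qquad X\in\mathbb R^{\bar n},\quad v_c\in\mathbb R^{m_c},\tag{2}$$

where $\mathcal C$ is a finite set of channels. Channel $c$ has period $h_c$, phase $\phi_c$ and sampling instants $t^c_k=\phi_c+kh_c$, $k\in\mathbb Z$. On $[t^c_k,t^c_{k+1})$:

- a *control channel* holds an arbitrary input $v_c=u_c(k)$, and $K_c=0$ by convention;
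- a *transmission channel* holds $v_c=K_cX(t^c_k)$, where $K_c\ne0$.

For network (1), $F=\operatorname{diag}\{A_i\}$. All inputs form one control channel, with period $h_0$ and $G_0=\operatorname{diag}\{\delta_iB_i\}$. Two transmission patterns will be considered.

- *Receiver clocks.* Node $i$ samples $\sum_jw_{ij}y_j$ with period $h_i$. Then $K_i=[w_{i1}C_1,\dots,w_{iN}C_N]$, and $G_i$ has $H_i$ in block $i$ and zeros elsewhere. The channel is omitted if row $i$ of $W$ is zero.
- *Sender clocks.* Node $j$ samples $y_j$ with period $h_j$ and broadcasts it. Then $K_jX=C_jx_j$, and block $i$ of $G_j$ is $w_{ij}H_i$.

The full state is $z=(X,(v_c)_{c\in\mathcal C})$. Write

$$\bar h=\max_ch_c,\qquad S(\tau)=\int_0^\tau e^{F\sigma}d\sigma\quad(\tau\in\mathbb R),\qquad \mathcal R_c=\mathcal R(F,G_c,h_c).$$

**Definition 2.** System (2) is *controllable* if there is $T>0$ such that, for every phase vector $\phi$ and every $s$, each $z(s)$ can be steered to $z(s+T)=0$. The input may depend on $\phi$. The clocks are *independent* if the numbers $1/h_c$, $c\in\mathcal C$, are linearly independent over $\mathbb Q$.

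Steering to the origin is also the notion used in [8]. Transfers to other states are treated in Corollary 1.

Let $\Lambda=\prod_ch_c\mathbb Z$. For independent clocks, Kronecker's theorem says that every half-line $\{\phi-\tau\mathbf 1:\tau\ge0\}$ is dense modulo $\Lambda$. Compactness of the torus then gives the following fact.

**(K)** For each nonempty open set $O$ of phases there is $M$ such that every $\phi$ satisfies $\phi-\tau\mathbf 1\in O+\Lambda$ for some rational $\tau\in[0,M]$.

**Definition 3.** Start with the set $\mathcal O$ of control channels. Repeatedly add to $\mathcal O$ any transmission channel $d$ such that

- (a) $K_d\sum_{c\in\mathcal O}\mathcal R_c=\mathbb R^{m_d}$, or
- (b) $m_d=1$ and $K_de^{F\tau}G_c\not\equiv0$ for some $c\in\mathcal O$.

The channels in the final set are *accessible*.

For example, take a star of three integrators driven at its hub, node 1. With a common clock, $w_{31}x_2-w_{21}x_3$ is constant, so no period and no weights give controllability. The same holds without sampling. With independent receiver clocks, this star will be shown to be controllable for all nonzero weights. The system is then not periodic, so it cannot be lifted over a common period and checked by the PBH test.

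## III. Main Results

The clocks are assumed independent in Lemmas 2–5. The criterion to be established is

$$\sum_{c\in\mathcal C}\mathcal R_c=\mathbb R^{\bar n}.\tag{3}$$

**Lemma 2.** If (3) fails, then for every $\phi$ and $s$ some state $z(s)$ can never be steered to zero. If (3) holds and all channels are control channels, system (2) is controllable.

*Proof:* The dimension of $\sum_ce^{-F\phi_c}\mathcal R_c$ is unchanged when an element of $\Lambda$ or a multiple of $\mathbf 1$ is added to $\phi$. It is maximal on a nonempty open set, hence everywhere by (K). It therefore always equals $\dim\sum_c\mathcal R_c$.

Suppose (3) fails. Choose a row vector $\eta\ne0$ annihilating every $e^{-F\phi_c}\mathcal R_c$, and let $p(t)=\eta e^{-Ft}$. Then

$$\int_{t^c_k}^{t^c_{k+1}}p(t)G_c\,dt=\eta e^{-Ft^c_{k+1}}S(h_c)G_c=0.$$

Take $v(s)=0$ and $p(s)X(s)\neq0$. If $z(t)=0$, each $v_c$ vanishes on its incomplete holding intervals at both ends of $[s,t]$. Integrating $\frac{d}{dt}(pX)=\sum_cpG_cv_c$ gives $p(t)X(t)=p(s)X(s)\ne0$, a contradiction.

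Now suppose (3) holds and all channels are control channels. If $t-s\ge(\bar n+1)\bar h$, each channel has $\bar n$ consecutive complete holding intervals in $(s,t]$. The inputs on these intervals contribute an arbitrary vector of $e^{F(t-\phi_c)}\mathcal R_c$ to $X(t)$. These spaces span $\mathbb R^{\bar n}$, so $X(t)=0$ can be achieved. Setting the last input of each channel to zero gives $v(t)=0$. ∎

The remaining task is to show that an accessible transmission channel is as good as a control channel. For $s\le t$, write

$$z(t)=\Phi(t,s)z(s)+\Gamma(t,s)u,$$

where $u$ collects the inputs chosen in $(s,t]$. Define

$$\mathcal U(s,t)=\{\eta\Phi(t,s):\eta\Gamma(t,s)=0\},$$

$$\kappa(s,t)=\dim\mathcal U(s,t)=\operatorname{rank}[\Phi,\Gamma]-\operatorname{rank}\Gamma .$$

Every state can be steered to zero on $[s,t]$ if and only if $\kappa(s,t)=0$. For $s'\le s\le t$, composition of the two transitions gives

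$$\mathcal U(s',t)=\{\eta\Phi(s,s'):\eta\in\mathcal U(s,t),\ \eta\Gamma(s,s')=0\}\subseteq\mathcal U(s',s).\tag{4}$$

Hence $\kappa$ does not increase when the interval is enlarged at either end. Moreover, $\kappa$ is $\Lambda$-periodic in $\phi$, and $\kappa(s+\tau,t+\tau;\phi)=\kappa(s,t;\phi-\tau\mathbf 1)$.

An *invariant* is a family of row vectors $\pi(t)$, $t\in\mathbb R$, such that

$$\pi(s)=\pi(t)\Phi(t,s),\qquad \pi(t)\Gamma(t,s)=0\qquad\text{for all }s\le t.$$

Thus no input can change $\pi(t)z(t)$. Denote the space of invariants by $\mathcal I(\phi)$.

**Lemma 3.** There are an integer $\nu\ge0$ and a time $T_*$, the latter depending only on the periods and on $\dim z$, with the following properties.

1. For a.e. $\phi$, $\dim\mathcal I(\phi)=\nu$, and $\pi\mapsto\pi(s)$ is an isomorphism from $\mathcal I(\phi)$ onto $\mathcal U(s,t)$ whenever $t-s\ge T_*$.
2. System (2) is controllable if and only if $\nu=0$.

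*Proof:* Call $\phi$ *regular* for $[s,t]$ if no channel samples at $s$ or $t$, and no two channels sample simultaneously in $[s,t]$. The regular phases form an open set of full measure. Its components, called cells, are convex polyhedra on which the order of the instants is fixed. There are finitely many cells modulo $\Lambda$, and they do not depend on the matrices.

On a cell, $\Phi$ and $\Gamma$ are analytic in $\phi$. So $\kappa(s,t)$ takes one value, its generic value, on an open subset of full measure in the cell.

Let $\nu(T)$ be the least generic value among the cells of $[0,T]$. It is nonincreasing in $T$. On any interval of length $T$, one has $\kappa\ge\nu(T)$ for a.e. $\phi$.

Apply (K) to each cell of $[0,T]$, and let $L(T)$ be $T$ plus the largest of the resulting bounds. On any interval of length $L(T)$, one has $\kappa\le\nu(T)$ for a.e. $\phi$. Indeed, a rational shift moves $\phi$ into a minimizing cell, and countably many shifts of the exceptional subset of that cell form a null set.

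Put $D=\dim z$, $T_0=\bar h$, $T_{j+1}=2L(T_j)$ and $T_*=T_{D+1}$. Since $0\le\nu(T_j)\le D$, some $j\le D$ satisfies $\nu(T_j)=\nu(T_{j+1})$. Call this value $\nu$, and let $L=L(T_j)$. For a.e. $\phi$ and all $i\in\mathbb Z$,

$$\nu\le\kappa(iL,(i+2)L)\le\kappa(iL,(i+1)L)\le\nu .$$

Fix such a $\phi$, and let $\mathcal U_i=\mathcal U(iL,(i+1)L)$. By (4) and equality of dimensions, $\mathcal U_{i+1}$ annihilates $\Gamma((i+1)L,iL)$, and $\Phi((i+1)L,iL)$ maps $\mathcal U_{i+1}$ bijectively onto $\mathcal U_i$.

Chaining these bijections produces a $\nu$-dimensional space of invariants. Every invariant satisfies $\pi(iL)\in\mathcal U_i$, so there are no others. If $\pi(s)=0$, then $\pi(iL)=0$ for $iL\le s$, and the bijections give $\pi=0$.

If $t-s\ge T_*\ge2L$, then $[s,t]$ contains some $[iL,(i+1)L]$, so $\kappa(s,t)\le\nu$. Since $\mathcal U(s,t)$ contains $\pi(s)$ for every invariant, the first assertion follows.

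Controllability clearly forces $\nu=0$. Conversely, if $\nu=0$, then $\kappa(0,T_j)=0$ on a nonempty open set of phases. By (K) and monotonicity, $\kappa(s,s+M+T_j)=0$ for all $s$ and $\phi$. ∎

To use invariants, write $\pi=(p,(r_c)_{c\in\mathcal C})$. The relation $\pi(s)=\pi(t)\Phi(t,s)$ is the following backward system. Between sampling instants,

$$\dot p=-pF,\qquad\dot r_c=-pG_c.\tag{5}$$

If $\mathcal C(t)$ is the set of channels sampling at time $t$, then

$$p(t^-)=p(t)+\sum_{c\in\mathcal C(t)}r_c(t)K_c,\qquad r_c(t^-)=0\quad(c\in\mathcal C(t)),\tag{6}$$

and the other components are continuous. Consequently,

$$q_c(k):=r_c(t^c_k)=\int_{t^c_k}^{t^c_{k+1}}p(t)G_c\,dt.\tag{7}$$

A solution of (5), (6) on $\mathbb R$ is an invariant if and only if $q_c\equiv0$ for every control channel $c$.

The next lemma is the main step. Its proof slides a control instant across a transmission instant.

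**Lemma 4.** Let $c$ be a control channel and $d$ a transmission channel. For a.e. $\phi$, every invariant satisfies

$$q_d(k)\,K_d\,S(t^d_k-t^c_l)\,G_c=0\qquad\text{for all }k,l\in\mathbb Z.\tag{8}$$

*Proof:* It suffices to treat one pair $k,l$. By Lemma 3, validity of (8) for all invariants is, outside a null set, a rank condition on piecewise analytic matrices. It is therefore a measurable property of $\phi$, and Fubini's theorem applies.

Write $\tau=\phi_c$ and $a=t^d_k$. Fix the other phases outside a null set, so that:

- the first assertion of Lemma 3 holds for a.e. $\tau$;
- no two channels other than $c$ ever sample simultaneously;
- no channel other than $c$ samples at $a+h_c$.

For channel $d$, the last requirement holds because $h_c/h_d$ is irrational.

*Step 1: analytic dependence on $\tau$.* Let $\tau_0\in\mathbb R$ be arbitrary. All ratios of periods are irrational, so at $\tau=\tau_0$ channel $c$ coincides with each other channel at most once. Hence there is $s>a+h_c$ such that the phase vector is regular for $[s,s+T_*]$. The matrices $\Phi$ and $\Gamma$ of this interval are analytic in $\tau$ on an open interval $J\ni\tau_0$.

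Apply Cramer's rule to a largest minor of $\Gamma$ that is not identically zero. This gives an analytic matrix whose rows span the left null space of $\Gamma$ outside a discrete subset of $J$. Multiply it by $\Phi$, and call the result $\Pi(\tau)$. By Lemma 3, for a.e. $\tau\in J$ the rows of $\Pi(\tau)$ are the values at $s$ of invariants spanning $\mathcal I(\phi)$.

Solve (5), (6) backward from $\Pi(\tau)$. Let $P(t;\tau)$, $t\le s$, and $Q(\tau)$ be the matrices whose rows are the resulting $p(t)$ and $q_d(k)$. Since $K_c=0$, the equations for $p$ and for the $r_{c'}$ with $c'\neq c$ involve neither $r_c$ nor the instants of $c$. Therefore

$$P(t;\tau)=\Pi(\tau)E(t),\qquad Q(\tau)=\Pi(\tau)E',$$

where $E(t)$ and $E'$ do not depend on $\tau$, and $E(t)$ is analytic between the instants of the other channels. In particular,

$$g(\tau)=Q(\tau)K_dS(a-\tau-lh_c)G_c$$

is analytic on $J$. For a.e. $\tau\in J$, (8) holds for all invariants exactly when $g(\tau)=0$.

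Thus, near every $\tau_0$, the property either holds almost everywhere or fails almost everywhere. Since $\mathbb R$ is connected, the same alternative occurs near every point. It remains to decide the alternative at one point.

*Step 2: the crossing.* Take $\tau_0=a-lh_c$, and put $\sigma=\tau+lh_c=t^c_l$. Among the channels other than $c$, only $d$ samples at $a$. For $t$ near $a$, (5) and (6) give

$$P(t;\tau)=\big(P(a;\tau)+1_{\{t<a\}}Q(\tau)K_d\big)e^{F(a-t)}.$$

Hence, for $\tau$ near $\tau_0$,

$$\int_\sigma^{\sigma+h_c}P(t;\tau)G_c\,dt=f(\tau)+1_{\{\tau<\tau_0\}}\,g(\tau),\tag{9}$$

where

$$f(\tau)=\int_a^{\sigma+h_c}P(t;\tau)G_c\,dt+P(a;\tau)S(a-\sigma)G_c .$$

The function $f$ is analytic near $\tau_0$, because $E(t)$ is analytic near $a+h_c$.

The left side of (9) vanishes for a.e. $\tau$, since $q_c(l)=0$ for invariants. Taking $\tau>\tau_0$ gives $f\equiv0$. Taking $\tau<\tau_0$ then gives $g\equiv0$. So the property holds almost everywhere. ∎

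To *open* a transmission channel means to replace it by a control channel with the same $G_d$ and the same clock.

**Lemma 5.** Let the transmission channel $d$ satisfy (a) or (b) of Definition 3, with $\mathcal O$ the set of control channels. If the system with $d$ opened is controllable, so is the original system.

*Proof:* It is first shown that, for a.e. $\phi$, every invariant of the original system has $q_d\equiv0$. Fix $k$.

In case (b), $K_dS(t^d_k-\phi_c)G_c$ is an analytic function of $\phi$ that is not identically zero. It is therefore nonzero for a.e. $\phi$. As $q_d(k)$ is a scalar, (8) gives $q_d(k)=0$.

In case (a), subtract (8) for consecutive values of $l$, using $S(\tau+h_c)-S(\tau)=e^{F\tau}S(h_c)$. This shows that $q_d(k)$ annihilates

$$K_d\sum_{c\in\mathcal O}e^{F(t^d_k-\phi_c)}\mathcal R_c .$$

By (a), this space is $\mathbb R^{m_d}$ when $\phi_c=t^d_k$ for all $c\in\mathcal O$. By analyticity, it is $\mathbb R^{m_d}$ for a.e. $\phi$. Again $q_d(k)=0$.

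When $q_d\equiv0$, the term containing $K_d$ disappears from (6), so $\pi$ is also an invariant of the opened system. A controllable system has no nonzero invariant. Hence $\mathcal I(\phi)=\{0\}$ for a.e. $\phi$, and Lemma 3 applies. ∎

**Theorem 1.** Assume that the clocks are independent and all channels are accessible. Then system (2) is controllable if and only if (3) holds. In that case, for a.e. $\phi$, the transfer to the origin can be completed in a time depending only on the periods and on $\dim z$.

*Proof:* Necessity is in Lemma 2. For sufficiency, list the transmission channels $d_1,\dots,d_J$ in the order in which Definition 3 adds them. Let $\Sigma_j$ be the system with $d_1,\dots,d_j$ opened. Opening changes none of the spaces $\mathcal R_c$, so $\Sigma_J$ is controllable by Lemma 2.

In $\Sigma_{j-1}$, channel $d_j$ satisfies the hypothesis of Lemma 5. Thus controllability of $\Sigma_j$ implies that of $\Sigma_{j-1}$. Descending to $j=0$ proves sufficiency. The last assertion follows from Lemma 3. ∎

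**Remark 1.** Passing from one phase to all phases by recurrence is a known device for systems with recurrent coefficients [16]. Using a singularity to exclude invariant functions has a precedent in skew products over irrational rotations [17]. Here the transition matrices are singular and the system contains sampled feedback loops. Lemma 3 handles the first difficulty, and opening the channels one at a time handles the second.

For fast sampling, arbitrary targets can be reached. Let

$$\mu=\Big\|\,|F|+\mathrm e\sum_c|G_cK_c|\,\Big\|_\infty ,$$

where $\mathrm e$ is Euler's number.

**Corollary 1.** If $\mu\bar h<1$ and system (2) is controllable in time $T$, then from every $z(s)$ the vector $X(s+T)$ can be given any value.

*Proof:* A standard small-delay estimate is used. Take $u=0$, $v(s)=0$ and $X(s)\ne0$. The claim is that $\rho(t)=e^{(t-s)/\bar h}\|X(t)\|_\infty$ is nondecreasing.

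Otherwise, let $[s,t_1]$ be the maximal interval on which it is. Each value held at $t_1$ is zero or was sampled at a time when $\|X\|_\infty\le\mathrm e\|X(t_1)\|_\infty$. Hence

$$\|\dot X(t_1^+)\|_\infty\le\mu\|X(t_1)\|_\infty<\|X(t_1)\|_\infty/\bar h.$$

The strict inequality persists just after $t_1$, so $\rho$ keeps increasing, a contradiction.

Thus $X(s)\mapsto X(s+T)$ is injective, hence onto. Controllability gives $\operatorname{im}\Phi\subseteq\operatorname{im}\Gamma$, so the $X$-component of $\operatorname{im}\Gamma$ is $\mathbb R^{\bar n}$. ∎

## IV. Networks with Special Sampling Patterns

### A. Receiver Clocks

Let $\epsilon_i=1$ if row $i$ of $W$ is nonzero, and $\epsilon_i=0$ otherwise.

**Theorem 2.** Consider network (1) with receiver clocks. Assume that:

- all clocks, including the control clock, are independent;
- the network is input-connected, and $\operatorname{rank}C_i=m$ for all $i$;
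- $C_i\,\mathcal R(A_i,B_i,h_0)=\mathbb R^m$ for every driver $i$.

Then the network is controllable if and only if

$$\mathcal R(A_i,\delta_iB_i,h_0)+\mathcal R(A_i,\epsilon_iH_i,h_i)=\mathbb R^{n_i},\qquad i=1,\dots,N.\tag{10}$$

*Proof:* The left side of (3) is the direct sum of the left sides of (10). So the two conditions are equivalent, and Lemma 2 gives necessity. For sufficiency, accessibility must be checked.

Call node $j$ *excited* if, for some accessible $c$, the space $\mathcal R_c$ contains a subspace of block $j$ that $C_j$ maps onto $\mathbb R^m$. Drivers are excited by assumption.

If $j$ is excited and $w_{ij}\ne0$, channel $i$ is accessible by rule (a). If moreover $i$ is not a driver, (10) says that $\mathcal R_i$ is the whole of block $i$, so $i$ is excited. By input-connectedness, all nodes are excited and all channels are accessible. Theorem 1 applies. ∎

Theorem 2 allows pathological periods. For non-pathological ones, Lemma 1 gives the following.

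**Corollary 2.** Let network (1) be input-connected, with $\operatorname{rank}C_i=m$ for all $i$, and let the control and receiver clocks be independent. Suppose that:

- for each driver, $(A_i,B_i)$ is controllable and $h_0$ is non-pathological about $A_i$;
- for each other node, $(A_i,H_i)$ is controllable and $h_i$ is non-pathological about $A_i$.

Then the network is controllable, whatever the nonzero edge weights.

**Example 1.** Consider a directed star of $N$ identical nodes, with $(A,B)$ and $(A,H)$ controllable and $\operatorname{rank}C=m$. With a common clock, the hub and at least $N-2$ leaves must be drivers [8].

Now take $1/h_i=\omega+\varepsilon\sqrt{p_i}$, where the $p_i$ are distinct primes and $\omega,\varepsilon>0$ are rational. These clocks are independent. If $1/\omega$ is non-pathological about $A$ and $\varepsilon$ is small, Corollary 2 shows that the hub alone suffices.

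**Remark 2.** The assumption on the drivers in Theorem 2 cannot simply be deleted. Take $A_i=0$, $H_i=C_i=I_2$ and $B_i=[1,0]^\top$ on a two-node cycle with unit weights. Then (10) holds, but the second coordinates evolve autonomously and can remain positive forever.

Input-connectedness is necessary when $\mu\bar h<1$. This follows from Corollary 1, because nodes that no driver reaches cannot be moved from rest.

### B. Sender Clocks

**Corollary 3.** Let network (1) be input-connected and have identical nodes, with $(A,B)$ and $(A,H)$ controllable and $\operatorname{rank}C=m$. Let the control and sender clocks be independent, with periods non-pathological about $A$. Then the network is controllable if and only if $\operatorname{rank}[W,\Delta]=N$.

*Proof:* Let $n$ be the node dimension. By Lemma 1,

$$\mathcal R_0=\operatorname{im}\Delta\otimes\mathbb R^n,\qquad\mathcal R_j=\operatorname{im}(We_j^\top)\otimes\mathbb R^n.$$

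Since $K_i=e_i\otimes C$, rule (a) makes channel $i$ accessible if $i$ is a driver, or if $w_{ij}\ne0$ for an accessible channel $j$. So all channels are accessible. The sum in (3) is $\operatorname{im}[W,\Delta]\otimes\mathbb R^n$. ∎

**Remark 3.** With a common clock and a nonsingular transition matrix, $\operatorname{rank}[\lambda I-W,\Delta]=N$ is necessary for every $\lambda$ [8]. Under the assumptions of Corollary 3, sender clocks leave only $\lambda=0$, and receiver clocks remove that condition too. Connectivity and the rank condition at zero are the two conditions of Lin's theorem [1], here applied to the actual weights.

**Example 2.** Let $W=-\mathcal L$, where $\mathcal L$ is the Laplacian of an input-connected graph with positive weights. Then $\mathcal L+\Delta$ is nonsingular. Indeed, a positive maximum of a null vector cannot occur at a driver, yet it propagates from any node to all its in-neighbors. Hence $\operatorname{rank}[W,\Delta]=N$.

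So every consensus network of integrators with a directed spanning tree is controllable from its root, under either pattern with independent clocks. In contrast, the unit-weight complete graph with a common period $h\ne1/N$ needs at least $N-1$ drivers, since $I-h\mathcal L$ has a nonzero eigenvalue of geometric multiplicity $N-1$.

## V. Networks with Scalar Transmission Channels

Any network (1), without rank assumptions, can be sampled with a separate clock on each transmitted scalar signal.

**Corollary 4.** Assume that $m_d=1$ for every transmission channel $d$.

1. Suppose that some locally finite choice of sampling instants, periodic or not, makes every $X$ reachable from $z=0$. Then system (2) is controllable for all independent clocks whose periods are non-pathological about $F$.
2. If the clocks are independent and $\mu\bar h<1$, system (2) is controllable if and only if all channels are accessible and (3) holds.

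*Proof:* For scalar channels, rule (a) implies rule (b). So the set $\mathcal O$ of accessible channels does not depend on the periods. Let $V=\sum_{c\in\mathcal O}\langle F|G_c\rangle$. Every $d\notin\mathcal O$ satisfies $K_dV=0$.

By induction over the instants of any schedule, a trajectory starting from $z=0$ has $X\in V$ and $v_d=0$ for $d\notin\mathcal O$. Reachability of every $X$ therefore forces $V=\mathbb R^{\bar n}$. Since $K_d\ne0$, it also forces all channels to be accessible.

The first assertion now follows from Lemma 1 and Theorem 1. The second follows from Corollary 1 and Theorem 1. ∎

## VI. Multi-rate Systems with Dependent Clocks

### A. Rational Relations

Independence in Theorem 1 cannot be weakened to irrational pairwise ratios, or to the absence of short relations.

**Theorem 3.** Let $\sum_{j=1}^r\ell_j/h_j=0$, with integers $\ell_j$ not all zero. There is $\varepsilon>0$ with the following property. For any $\varepsilon_1,\dots,\varepsilon_{r-1}\in(0,\varepsilon)$, some system (2) with scalar channels of periods $h_1,\dots,h_r,\varepsilon_1,\dots,\varepsilon_{r-1}$ has all channels accessible and satisfies (3), but is not controllable. The failure occurs on a nonempty open set of phases.

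*Proof:* Take $r$ integrators $\dot\xi_j=v_j$, where $v_j$ has period $h_j$ and $v_1$ is the control. Between integrators $j$ and $j+1$, insert the triple integrator

$$\dot\alpha_j=\beta_j,\qquad\dot\beta_j=\gamma_j,\qquad\dot\gamma_j=\tilde v_j.$$

The channel $\tilde v_j$ samples $\xi_j-k_1\alpha_j-k_2\beta_j-k_3\gamma_j$ with period $\varepsilon_j$. Its gains make this sampled loop deadbeat, which is possible by Lemma 1 and pole placement. The channel $v_{j+1}$ samples $\gamma_j$. All channels are accessible by rule (b). Since $F$ is nilpotent, (3) follows from Lemma 1.

One has $k_1\neq0$, since otherwise $(1,0,0)$ would be an equilibrium of the deadbeat loop. Suppose $\xi_j$ is affine on $[t-4\varepsilon,t]$. On this interval the loop has a particular solution with $\gamma_j=0$, $\alpha_j$ affine and $k_1\alpha_j+k_2\beta_j=\xi_j$. Any other solution agrees with it after three complete periods. Hence $\gamma_j(t)=0$ unless $v_j$ changes value in $[t-4\varepsilon,t]$.

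Start from the equilibrium with $\xi_r=1$ and all other components zero, and extend it constantly into the past. If some input makes $v_r$ nonzero, then $v_r$ changes value at an instant $t_r$. Whenever $v_{j+1}$ changes at $t_{j+1}$, the signal $\gamma_j$ is nonzero at $t_{j+1}$ or at $t_{j+1}-h_{j+1}$. Working backward gives instants $t_j\in\phi_j+h_j\mathbb Z$ with

$$t_{j+1}-t_j\in\{0,h_{j+1}\}+[0,4\varepsilon].$$

The assumed relation gives

$$\sum_j\ell_j\phi_j/h_j\equiv\sum_j\ell_j(t_j-t_1)/h_j\pmod 1.$$

The right side lies within $4r\varepsilon\sum_j|\ell_j|/h_j$ of one of at most $2^{r-1}$ fixed numbers. For small $\varepsilon$, these closed arcs do not cover the circle. On the open set of phases for which the left side avoids them, $\xi_r\equiv1$ under every input. ∎

### B. Integer Multi-rate Patterns

The system in Theorem 3 is built for the given relation. For a fixed system, commensurate periods can still be used.

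**Corollary 5.** Suppose that, with each $\mathcal R_c$ replaced by $\langle F|G_c\rangle$, all channels are accessible and (3) holds. Then system (2) is controllable on an open set of period vectors of full measure. In particular, arbitrarily near any period vector there is a controllable pattern whose periods are integer multiples of one base period.

*Proof:* As long as the order of the instants is fixed, $\Phi$ and $\Gamma$ are jointly analytic in the period vector $h$ and in $\phi$. So for each positive integer $T$, $\kappa(0,T)$ is locally constant on an open set $\Omega_T$ of pairs $(h,\phi)$ of full measure.

Almost every $h^*$ is independent, is non-pathological about $F$, and has a nonempty section in every $\Omega_T$. Fix such an $h^*$. By Theorem 1, $\kappa(0,T)=0$ at $h^*$ for some integer $T$ and all phases.

Use the coordinates $\theta_c=\phi_c/h_c\bmod1$. Then $\kappa(0,T)=0$ for all $h$ near $h^*$ and all $\theta$ in a nonempty open set $O$. Choose a nonempty open $O'$ with closure in $O$, and let $\omega(h)=(1/h_c)_c$.

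By (K) and compactness, finitely many translates $O'+\tau_j\omega(h^*)$, $\tau_j\ge0$, cover the torus. For $h$ near $h^*$, the translates $O+\tau_j\omega(h)$ also cover it. The system is then controllable in time $T+\max_j\tau_j$. The last assertion follows because rational period vectors are dense. ∎

## VII. Conclusion

With independent clocks, accessible transmission channels contribute to controllability exactly as free inputs would. Under the assumptions of Theorem 2, the test for a network therefore splits into one test per node, and the non-pathological sampling condition for the network is the classical one applied node by node. A single driver can then control networks that are uncontrollable both in continuous time and under a common clock.

The results are qualitative. No bound on the control energy is given, the horizon can be very long, and the neighborhoods in Corollary 5 are not explicit. Vector channels that are only partly excited are not covered by Theorem 1. This includes a driver whose control and transmission signals enter through different matrices but share one clock. These cases, and the cost of control as the clocks approach a common one, remain open.

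## References

[1] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, vol. 19, 1974.

[2] Y.-Y. Liu, J.-J. Slotine, and A.-L. Barabási, "Controllability of complex networks," *Nature*, vol. 473, 2011.

[3] N. J. Cowan et al., "Nodal dynamics, not degree distributions, determine the structural controllability of complex networks," arXiv:1106.2573.

[4] L. Wang, G. Chen, X. Wang, and W. K. S. Tang, "Controllability of networked MIMO systems," *Automatica*, vol. 69, 2016.

[5] R. E. Kalman, Y. C. Ho, and K. S. Narendra, "Controllability of linear dynamical systems," *Contrib. Differential Equations*, vol. 1, 1963.

[6] T. Chen and B. A. Francis, *Optimal Sampled-Data Control Systems*. Springer, 1995.

[7] M. M. S. Pasand and M. Montazeri, "Controllability and stabilizability of multi-rate sampled data systems," *Syst. Control Lett.*, 2018.

[8] Z. Yang, X. Wang, and L. Wang, "Controllability of networked sampled-data systems," *IEEE Trans. Autom. Control*, pp. 5081–5093, 2024; arXiv:2202.09060.

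[9] Z. Yang, X. Wang, and L. Wang, "Controllability of multilayer networked sampled-data systems," arXiv:2203.02111.

[10] Z. Yang, L. Wang, X. Wang, and G. Chen, "Controllability of heterogeneous networked sampled-data systems." Available: scholars.cityu.edu.hk/en/publications/controllability-of-heterogeneous-networked-sampled-data-systems.

[11] B. Zhao and Y. Guan, "Data-sampling controllability of multi-agent systems," *IMA J. Math. Control Inf.*, 2020.

[12] M. Pósfai, J. Gao, S. P. Cornelius, A.-L. Barabási, and R. M. D'Souza, "Controllability of multiplex, multi-timescale networks," arXiv:1608.03604.

[13] B. D. O. Anderson and J. B. Moore, "Time-varying feedback laws for decentralized control," *IEEE Trans. Autom. Control*, vol. 26, 1981.

[14] A. Li, S. P. Cornelius, Y.-Y. Liu, L. Wang, and A.-L. Barabási, "The fundamental advantages of temporal networks," *Science*, vol. 358, 2017.

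[15] V. S. Ritchey and G. F. Franklin, "A stability criterion for asynchronous multirate linear systems," *IEEE Trans. Autom. Control*, vol. 34, 1989.

[16] R. Johnson and M. Nerurkar, "On null controllability of linear systems with recurrent coefficients and constrained controls," *J. Dynam. Differential Equations*, vol. 4, 1992.

[17] W. A. Veech, "Strict ergodicity in zero dimensional dynamical systems and the Kronecker–Weyl theorem mod 2," *Trans. Amer. Math. Soc.*, vol. 140, 1969.
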